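\documentclass[fleqn, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of a subtraction-free trace formula for a nonsingular real upper bidiagonal matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}

For a nonsingular real upper bidiagonal matrix $B$, each trace $\Tr((B^{\top}B)^{-p})$, $p=1,2,\dots$, yields a lower bound of the minimal singular value. Yamashita, Kimura and Yamamoto obtained a subtraction-free recurrence formula for these traces by repeatedly differentiating a determinant and a parameter-dependent triangular factorization. We give a short proof of both forms of their formula, for every matrix size and every $p$. We write $(B^{\top}B)^{-1}$ as a sum of matrices of rank one and read off all the recurrence relations from one telescoping identity. No eigenvalues, determinants, derivatives or power series are needed.

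\section{Introduction}

Iterative methods for the singular values of a bidiagonal matrix, such as those in \cite{FP94, IN06, vonMatt97}, are accelerated by shifts. A safe shift can be chosen once the minimal singular value is bounded from below. For a nonsingular real upper bidiagonal matrix $B$, such bounds are provided by
\[
  \theta_p(B)=J_p(B)^{-\frac{1}{2p}},\qquad
  J_p(B)=\Tr((B^{\top}B)^{-p})=\Tr((BB^{\top})^{-p}),
\]
where $p=1,2,\dots$. They tend to the minimal singular value as $p\to\infty$.

Several formulae for $J_p(B)$ are known. They are stated for $B$ with positive diagonal and superdiagonal entries. The cases $p=1,2$ were treated by von Matt \cite{vonMatt97}. For general $p$, Kimura {\it et al.}\ \cite{KYN11} found recurrence relations for the diagonal entries of the inverse powers. Yamashita {\it et al.}\ \cite{YKN12} turned these into relations without subtraction, in which cancellation cannot occur. Yamashita, Kimura and Yamamoto \cite{YKY14} then found a subtraction-free formula which bypasses the diagonal entries of the higher powers. Their proof factorizes a shifted tridiagonal matrix and differentiates the factors and the determinant to all orders in the shift. Later, Yamashita \cite{Y14} expressed the auxiliary constants of this formula as multiple sums of products of entries of $(BB^{\top})^{-1}$, and removed the factorials from the formula. His trace formula for general $p$ is deduced from that of \cite{YKY14}.

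The purpose of this paper is to give a simpler proof of the formula of \cite{YKY14}. We build up $(B^{\top}B)^{-1}$ by adding one matrix of rank one at a time, and we examine the change of the powers at each step. The proof has the following features.
\begin{itemize}
  \item Every constant in the formula is given in closed form, as a multiple of a quadratic form or of an increment of a trace. The expression for $J_p(B)$ is then immediate.
  \item Both recurrence relations of the formula come from the same identity, the telescoping expansion of a difference $Y^m-X^m$.
  \item Only finite sums, matrix products and the rule $\Tr(xy^{\top})=y^{\top}x$ are used. No result of the preceding works is assumed.
\end{itemize}

Section \ref{Derivation} contains the complete proof. Section \ref{Comparison} compares it with the preceding works and records what is due to them. Section \ref{Conclusion} closes the paper.

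\section{Derivation of the formula for the traces} \label{Derivation}

Throughout, $B$ is the real $N\times N$ matrix
\begin{equation} \label{B}
  B=\begin{pmatrix}
      b_1 & c_1    &        &         \\
          & b_2    & \ddots &         \\
          &        & \ddots & c_{N-1} \\
          &        &        & b_N
    \end{pmatrix},\qquad b_1,\dots,b_N\neq 0 .
\end{equation}
The setting of \cite{YKY14} is the case where all $b_i$ and $c_i$ are positive. We put $q_i=b_i^2$, $e_i=c_i^2$ and
\[
  \tilde F_i=\frac{e_{i-1}}{q_i}\quad(2\le i\le N),\qquad
  F_i=\frac{e_i}{q_i}\quad(1\le i\le N-1).
\]
The columns of the unit matrix $I$ are denoted by $u_1,\dots,u_N$. An empty sum is zero. The zeroth power of every $N\times N$ matrix, including the zero matrix $O$, is $I$.

\subsection{Derivation - type I}

Let $s_1,\dots,s_N$ be the columns of $B^{-1}$, and put
\[
  V_i=\sum_{j=1}^{i}s_js_j^{\top},\qquad i=0,1,\dots,N .
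\]
For $1\le i\le N$ and $p\ge1$, define
\begin{equation} \label{def}
  a_i^{(p)}=s_i^{\top}V_{i-1}^{p-1}s_i,\qquad
  t_i^{(p)}=\Tr\bigl(V_i^{p}-V_{i-1}^{p}\bigr).
\end{equation}
Since $V_0=O$ and $V_N=B^{-1}(B^{-1})^{\top}=(B^{\top}B)^{-1}$, we have
\begin{equation} \label{sum}
  \Tr((B^{\top}B)^{-p})=\sum_{i=1}^{N}t_i^{(p)} .
\end{equation}
It remains to find recurrence relations for the numbers in (\ref{def}).

\begin{lem} \label{Lem_t}
For $1\le i\le N$, $m\ge0$ and $p\ge1$,
\begin{align}
  V_i^{m}s_i&=V_{i-1}^{m}s_i+\sum_{k=1}^{m}a_i^{(k)}V_i^{m-k}s_i, \label{key}\\
  t_i^{(p)}&=p\,a_i^{(p)}+\sum_{k=1}^{p-1}a_i^{(k)}t_i^{(p-k)}. \label{rec_t}
\end{align}
\end{lem}

\begin{proof}
Write $X=V_{i-1}$, $Y=V_i$ and $s=s_i$, so that $Y-X=ss^{\top}$. By telescoping,
\begin{equation} \label{tel}
  Y^m-X^m=\sum_{k=1}^{m}Y^{m-k}(Y-X)X^{k-1}
         =\sum_{k=1}^{m}Y^{m-k}s\,s^{\top}X^{k-1}.
\end{equation}
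Applying (\ref{tel}) to the vector $s$ gives (\ref{key}). Taking the trace of (\ref{tel}) with $m=p$ gives
\begin{equation} \label{t_sum}
  t_i^{(p)}=\sum_{j=1}^{p}s^{\top}X^{j-1}Y^{p-j}s .
\end{equation}
Now substitute (\ref{key}) for $Y^{p-j}s$ and interchange the sums:
\[
  t_i^{(p)}=p\,s^{\top}X^{p-1}s
     +\sum_{k=1}^{p-1}a_i^{(k)}\sum_{j=1}^{p-k}s^{\top}X^{j-1}Y^{p-k-j}s .
\]
The inner sum is $t_i^{(p-k)}$ by (\ref{t_sum}), so this is (\ref{rec_t}).
\end{proof}

The bidiagonal form of $B$ enters in the next lemma.

\begin{lem} \label{Lem_a}
We have $a_1^{(1)}=1/q_1$, and $a_1^{(p)}=0$ for $p\ge2$. For $2\le i\le N$,
\begin{align}
  a_i^{(1)}&=\tilde F_i a_{i-1}^{(1)}+\frac{1}{q_i}, \label{rec_a1}\\
  a_i^{(p)}&=\tilde F_i\Bigl(a_{i-1}^{(p)}+a_{i-1}^{(1)}a_{i-1}^{(p-1)}\Bigr)
             +\sum_{k=1}^{p-2}a_{i-1}^{(k)}a_i^{(p-k)},\qquad p\ge2. \label{rec_a}
\end{align}
\end{lem}

\begin{proof}
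The values for $i=1$ follow from $s_1=u_1/b_1$ and $V_0=O$. Let $i\ge2$. The $i$th column of $B^{-1}B=I$ gives
\[
  s_i=(u_i-c_{i-1}s_{i-1})/b_i .
\]
Since $B^{-1}$ is upper triangular, $u_i$ is orthogonal to $s_1,\dots,s_{i-1}$. In particular, $V_{i-1}u_i=0$ and $u_i^{\top}V_{i-1}=0$. Substituting for $s_i$ in (\ref{def}) therefore gives (\ref{rec_a1}) and
\begin{equation} \label{step}
  a_i^{(r)}=\tilde F_i\,s_{i-1}^{\top}V_{i-1}^{r-1}s_{i-1},\qquad r\ge2 .
\end{equation}
Take $r=p\ge2$ and expand $V_{i-1}^{p-1}s_{i-1}$ by (\ref{key}):
\[
  a_i^{(p)}=\tilde F_i a_{i-1}^{(p)}
   +\sum_{k=1}^{p-1}a_{i-1}^{(k)}\Bigl(\tilde F_i\,s_{i-1}^{\top}V_{i-1}^{p-k-1}s_{i-1}\Bigr).
\]
The factor in large parentheses is $a_i^{(p-k)}$ for $k\le p-2$, by (\ref{step}). For $k=p-1$ it is $\tilde F_i a_{i-1}^{(1)}$. This proves (\ref{rec_a}).
\end{proof}

A rescaling now gives the first main theorem of \cite{YKY14}.

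\begin{thm} \label{Th_I}
Let $B$ be as in (\ref{B}). Define constants $h_i^{(p)}$ and $H_i^{(p)}$ by
\begin{align*}
  h_1^{(1)}&=\frac1{q_1},\qquad h_1^{(p)}=0\quad(p\ge2),\\
  h_i^{(1)}&=\tilde F_i h_{i-1}^{(1)}+\frac1{q_i}\quad(2\le i\le N),\\
  h_i^{(p)}&=\tilde F_i\Bigl(h_{i-1}^{(p)}+p\,h_{i-1}^{(1)}h_{i-1}^{(p-1)}\Bigr)
     +\sum_{k=1}^{p-2}\binom pk h_{i-1}^{(k)}h_i^{(p-k)}\\
     &\hspace{60mm}(2\le i\le N,\ p\ge2),\\
  H_i^{(p)}&=h_i^{(p)}+\sum_{k=1}^{p-1}\binom{p-1}{k}h_i^{(k)}H_i^{(p-k)}
     \quad(1\le i\le N,\ p\ge1).
\end{align*}
In particular, $H_i^{(1)}=h_i^{(1)}$. Then, for every $p\ge1$,
\[
  \Tr((B^{\top}B)^{-p})=\frac{1}{(p-1)!}\sum_{i=1}^{N}H_i^{(p)} .
\]
\end{thm}

\begin{proof}
Multiply the relations of order $p$ in Lemma \ref{Lem_a} by $p!$, and multiply (\ref{rec_t}) by $(p-1)!$. The results say that $p!\,a_i^{(p)}$ and $(p-1)!\,t_i^{(p)}$ satisfy the relations which define $h_i^{(p)}$ and $H_i^{(p)}$. Hence
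\begin{equation} \label{closed}
  h_i^{(p)}=p!\,a_i^{(p)},\qquad H_i^{(p)}=(p-1)!\,t_i^{(p)},
\end{equation}
and the assertion is (\ref{sum}).
\end{proof}

\begin{rmk}
The vectors $s_i$ and the matrices $V_i$ serve only in the proof and need not be computed. The formula itself only adds, multiplies and divides nonnegative numbers.
\end{rmk}

\subsection{Derivation - type II}

The second main theorem of \cite{YKY14} follows by reversing the order of the indices.

\begin{thm} \label{Th_II}
Let $B$ be as in (\ref{B}). Define constants $\tilde h_i^{(p)}$ and $\tilde H_i^{(p)}$ by
\begin{align*}
  \tilde h_N^{(1)}&=\frac1{q_N},\qquad \tilde h_N^{(p)}=0\quad(p\ge2),\\
  \tilde h_i^{(1)}&=F_i\tilde h_{i+1}^{(1)}+\frac1{q_i}\quad(1\le i<N),\\
  \tilde h_i^{(p)}&=F_i\Bigl(\tilde h_{i+1}^{(p)}+p\,\tilde h_{i+1}^{(1)}\tilde h_{i+1}^{(p-1)}\Bigr)
     +\sum_{k=1}^{p-2}\binom pk\tilde h_{i+1}^{(k)}\tilde h_i^{(p-k)}\\
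     &\hspace{60mm}(1\le i<N,\ p\ge2),\\
  \tilde H_i^{(p)}&=\tilde h_i^{(p)}+\sum_{k=1}^{p-1}\binom{p-1}{k}\tilde h_i^{(k)}\tilde H_i^{(p-k)}
     \quad(1\le i\le N,\ p\ge1).
\end{align*}
Then, for every $p\ge1$,
\[
  \Tr((BB^{\top})^{-p})=\frac{1}{(p-1)!}\sum_{i=1}^{N}\tilde H_i^{(p)} .
\]
\end{thm}

\begin{proof}
Let $P=(u_N,\dots,u_1)$, so that $P=P^{\top}=P^{-1}$. The matrix $B'=PB^{\top}P$ has the form (\ref{B}) with $b_i'=b_{N+1-i}$ and $c_i'=c_{N-i}$. Thus $q_i'=q_{N+1-i}$ and $\tilde F_i'=F_{N+1-i}$, and the constants of Theorem \ref{Th_I} for $B'$ are $\tilde h_{N+1-i}^{(p)}$ and $\tilde H_{N+1-i}^{(p)}$. Since $(B')^{\top}B'=P(BB^{\top})P^{-1}$, that theorem gives the assertion.
\end{proof}

\section{Comparison with the preceding derivations} \label{Comparison}

The proof in \cite{YKY14} is the only earlier proof of the formula for general $p$ that we know. It has three stages.
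\begin{enumerate}
  \item A matrix similar to $B^{\top}B-\lambda I$ is factorized into bidiagonal matrices depending on $\lambda$. Its determinant is written both as a product of pivots and in terms of eigenvalues, and this equation is differentiated $p$ times. Here this stage is replaced by the telescoping sum (\ref{sum}).
  \item The relation for $H_i^{(p)}$ is proved by induction on the order of differentiation, with rearrangements of binomial sums. Here it is obtained by substituting (\ref{key}) into (\ref{t_sum}).
  \item The relation for $h_i^{(p)}$ is proved by differentiating the equations of the factorization with the Leibniz rule and eliminating the derivatives of the off-diagonal entries. Here it is obtained by substituting the same identity (\ref{key}) into (\ref{step}).
\end{enumerate}
Generating functions would shorten the last two stages of that proof. They would still leave the parameter-dependent factorization, the determinant and its logarithmic derivative, none of which occurs in Section \ref{Derivation}.

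The closest work to ours is that of Yamashita \cite{Y14}. The entries of $W=(BB^{\top})^{-1}$ are $W_{j,k}=s_j^{\top}s_k$, so expanding (\ref{def}) gives
\[
  a_i^{(p)}=\sum_{j_1,\dots,j_{p-1}<i}W_{i,j_1}W_{j_1,j_2}\cdots W_{j_{p-1},i},\qquad p\ge2 .
\]
Theorems 13 and 14 of \cite{Y14} identify this multiple sum with $h_i^{(p)}/p!$. The first identity in (\ref{closed}) is therefore his result in another form. His proof also uses the relation between consecutive columns of $B^{-1}$, for which he cites \cite{KYN11}. It then divides the products into $p$ classes and evaluates these case by case. The factorial-free relations (\ref{rec_t}) and (\ref{rec_a}) are, up to notation, those of his Theorem 15. He expands the traces directly for $p=2,3$, but for general $p$ he relies on the theorem of \cite{YKY14}. The present paper adds the use of the partial sums $V_i$. They replace the classification of products by one substitution, and they give the traces for all $p$ independently of \cite{YKY14}.

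The algebra behind Lemma \ref{Lem_t} is classical. The expansion (\ref{tel}) is standard; see, for example, \cite[Lemma 1]{MMNP23}, where it is applied to perturbations of low rank. Identity (\ref{key}) is a coefficientwise form of the Sherman--Morrison formula. Identity (\ref{rec_t}) is Newton's identity for the formal series
\[
  \frac{\det(I-\lambda V_i)}{\det(I-\lambda V_{i-1})}=1-\sum_{p\ge1}a_i^{(p)}\lambda^p .
\]
These two interpretations are given for attribution and are not used in the proof.

\section{Concluding Remarks} \label{Conclusion}

We have proved both forms of the formula of Yamashita, Kimura and Yamamoto for every nonsingular real upper bidiagonal matrix and every order $p\ge1$. The proof also separates the roles of the two recurrence relations. The relation for $H_i^{(p)}$ describes how the traces of powers change when a matrix of rank one is added, and it does not depend on bidiagonality. The relation for $h_i^{(p)}$ reflects the fact that each column of $B^{-1}$ after the first is a multiple of the preceding column plus a vector orthogonal to all the earlier columns.

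\begin{thebibliography}{9}

\bibitem{FP94}
K. V. Fernando and B. N. Parlett, Accurate singular values and differential qd algorithms, Numer. Math. {\bf 67} (1994) 191--229.

\bibitem{IN06}
M. Iwasaki and Y. Nakamura, Accurate computation of singular values in terms of shifted integrable schemes, Japan J. Indust. Appl. Math. {\bf 23} (2006) 239--259.

\bibitem{KYN11}
K. Kimura, T. Yamashita and Y. Nakamura, Conserved quantities of the discrete finite Toda equation and lower bounds of the minimal singular value of upper bidiagonal matrices, J. Phys. A: Math. Theor. {\bf 44} (2011) 285207.

\bibitem{vonMatt97}
U. von Matt, The orthogonal qd-algorithm, SIAM J. Sci. Comput. {\bf 18} (1997) 1163--1186.

\bibitem{MMNP23}
J. L. Merzel, J. Min\'a\v{c}, T. T. Nguyen and F. W. Pasini, Spectral perturbation by rank-$m$ matrices, arXiv:2306.10253 (2023).

\bibitem{Y14}
T. Yamashita, A unified understanding of the two formulae for the traces of the inverse powers of a positive definite symmetric tridiagonal matrix, arXiv:1411.3463 (2014).

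\bibitem{YKN12}
T. Yamashita, K. Kimura and Y. Nakamura, Subtraction-free recurrence relations for lower bounds of the minimal singular value of an upper bidiagonal matrix, J. Math-for-Industry {\bf 4} (2012) 55--71.

\bibitem{YKY14}
T. Yamashita, K. Kimura and Y. Yamamoto, A new subtraction-free formula for lower bounds of the minimal singular value of an upper bidiagonal matrix, Numer. Algorithms, doi:10.1007/s11075-014-9931-z; arXiv:1401.2350 (2014).

\end{thebibliography}

\end{document}
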